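# Implicit G-Estimation: Root-N Inference for Latent Mediators Without Polynomial Structural Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor score corrections yield root-$N$ estimates of mediation effects under unobserved confounding, but they have been confined to structural equations that are polynomial in the latent variables. We determine what is needed to lift this restriction when treatment depends on latent covariates in an unknown way. Let the covariates enter the outcome equation through a semialgebraic function of algebraic degree $J$. For a spline, a regression tree or a ReLU network, $J$ is the number of distinct polynomial pieces. With normal measurement errors, the mediation effect is estimable at rate $N^{-1/2}$ if and only if the model holds at least the first $J$ conditional moments of the disturbances constant. With $J$ moments, an estimator built on an implicit polynomial equation is asymptotically normal. It needs no model for the latent distribution, the treatment assignment, the mediator mean or the knots. With fewer moments, no polynomial rate is attainable, even if the function is known. We also construct smooth functions that admit no polynomial rate with independent normal disturbances. This gives a negative answer to the main open question of Butucea and Taupin (2008).

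---

Mediation analysis in psychology and education faces two difficulties. The mediator is not randomized, and the constructs are measured with error. $G$-estimation addresses the first by using treatment–covariate interactions as instruments (Ten Have et al., 2007; Small, 2012; Zheng & Zhou, 2015). Morelli, Faleh and Brandt (2025) address both in their Rank-Preserving Structural Equation Model (RAPSEM), which combines $G$-estimation with the factor score corrections of Wall and Amemiya (2000).

Morelli et al. name two limits of their method. Latent covariates may enter only through polynomials, whereas observed covariates can enter through splines or neural networks (Brandt, 2020; Faleh et al., 2026). Observational data are left to future work. These limits are connected. In a randomized trial, a wrong covariate model costs only precision. When students select a course according to their latent ability, it causes bias.

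The first limit has a mathematical cause. Under normal measurement error, the expectation of a statistic is an analytic function of the latent variables, so a function with a kink has no unbiased estimate (Stefanski, 1989). One response is to model the latent distribution (Holst & Budtz-Jørgensen, 2020). Another is to keep the latent covariates linear (Song & Hong, 2026). General errors-in-variables estimators reach the root-$N$ rate under strong smoothness conditions (Taupin, 2001; Schennach, 2004) or when certain integral equations have regular solutions (Tsiatis & Ma, 2004). For a simple step function, Butucea and Taupin (2008, Example 6) obtain a rate slower than every power of $N$. They ask whether a root-$N$ consistent estimator exists for all parametric regression functions and all error densities.

Our starting point is that the function itself need not be corrected. It suffices to correct an equation that the function satisfies. The function $g(x)=|x|$ has a kink, but $g(x)^2-x^2=0$ is a polynomial identity. Multiplying the equations of several pieces is an established device in subspace clustering (Vidal et al., 2005) and in the identification of noisy switched systems (Hojjatinia et al., 2020). The closest statistical result is that of González-Sanz et al. (2025). They estimate the polynomials vanishing on a latent algebraic set at the root-$N$ rate when all noise is normal with known covariance. In the mediation problem, the disturbance law is unknown and the mediator is endogenous. These works also do not ask whether an implicit equation is necessary.

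We make three contributions. First, we construct a root-$N$ estimator of the direct and mediation effects for every algebraic covariate function, under unknown treatment assignment and unobserved mediator–outcome confounding (Theorems 1 and 2). Second, we show that the number of moment restrictions it uses is exactly the number that any estimator needs (Theorem 3 and Corollary 1). Third, we show that root-$N$ estimation is impossible unless the covariate function satisfies an analytic implicit equation, and that logarithmic barriers occur (Theorem 4).

## 1 Setting and Causal Effect Definitions

Let $R\in\{0,1\}$ be the treatment, $\eta_M$ the latent mediator, $\eta_Y$ the latent outcome and $\eta_X\in\mathbb R^d$ the latent covariates. The probability of treatment is an unknown function of $\eta_X$. Write $\eta_Y^{r,m}$ for the potential outcome under treatment $r$ and mediator value $m$. As in Morelli et al. (2025), the targets are the controlled direct effect and the controlled mediation effect,

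$$
\operatorname E[\eta_Y^{1,m}-\eta_Y^{0,m}\mid\eta_X]=\theta_r,\qquad
\operatorname E[\eta_Y^{r,m'}-\eta_Y^{r,m}\mid\eta_X]=\theta_m(m'-m).
$$

We write $\theta=(\theta_r,\theta_m)$ and mark the true value with a star where needed.

## 2 Model Formulation

### 2.1 Measurement Model

We observe $N$ independent copies of $(R,z)$, where

$$
z=\tau+\Lambda\eta+\epsilon,\qquad \eta=(\eta_M,\eta_X,\eta_Y).
$$

The matrix $\Lambda$ has full column rank, and $\epsilon$ is centered normal and independent of $(R,\eta)$. A linear factor score, such as that of Wall and Amemiya (2000), has the form

$$
\tilde\eta=b+Bz=\eta+e,\qquad e\sim\mathcal N(0,\Sigma).
$$

We collect the measurement parameters in $\Upsilon=(b,B,\Sigma)$.

### 2.2 Structural Model

The potential outcomes are $\eta_Y^{r,m}=\theta_rr+\theta_mm+g(\eta_X)+\zeta_Y$. The realized variables satisfy

$$
\eta_Y=\theta_rR+\theta_m\eta_M+g(\eta_X)+\zeta_Y,\qquad
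\eta_M=\mu(R,\eta_X)+\zeta_M. \tag{1}
$$

The functions $g$ and $\mu$ are unknown, and $\mu$ has no prescribed form. The disturbances $\zeta_M$ and $\zeta_Y$ may be dependent, which represents unobserved confounding.

## 3 Assumptions

### Causal Assumption

**Assumption 1 – Moment Ignorability of Order $q$.** For each integer $1\le j\le q$, the conditional moments

$$
\operatorname E[\zeta_Y^j\mid R,\eta_X]\quad\text{and}\quad \operatorname E[\zeta_M\zeta_Y^{j-1}\mid R,\eta_X]
$$

are constants. They are zero for $j=1$ and otherwise unknown.

For $q=1$, this is the mean restriction behind the RAPSEM estimating equation. For $q=2$, it adds constant variance and covariance. It holds with $q=\infty$ when the disturbances are independent of $(R,\eta_X)$, as in the usual structural equation model. It never requires $\zeta_M$ and $\zeta_Y$ to be uncorrelated.

### Structural Assumptions

Let $f_r(x)$ be $\Pr(R=r)$ times the density of $\eta_X$ given $R=r$.

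**Assumption 2 – Treatment–Covariate Interaction.** The function $\gamma(x)=\mu(1,x)-\mu(0,x)$ is not almost everywhere constant on the overlap set $\{f_0f_1>0\}$.

**Assumption 3 – Algebraic Covariate Function.** There is a nonzero real polynomial $P(x,y)$ with $P(\eta_X,g(\eta_X))=0$ almost surely.

The **degree** $J$ of $g$ is the smallest possible degree of such a polynomial in $y$. We take $P$ to have this degree and remove any factor that depends on $x$ alone. We write $D$ for its total degree in $x$.

Assumption 3 covers every semialgebraic function, that is, every function whose graph is described by finitely many polynomial equations and inequalities. Suppose in particular that $g$ consists of distinct polynomial pieces $p_1,\dots,p_J$, each used with positive probability. Then

$$
P(x,y)=\prod_{j=1}^J\{y-p_j(x)\}.
$$

The regions on which the pieces apply do not appear in $P$ and may be arbitrary measurable sets.

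### Regularity Assumptions

**Assumption 4 – Latent Distribution.** The vector $\eta_X$ has a bounded density, and $\eta$ has finite moments of all orders.

**Assumption 5 – First Stage.** An estimator is available with $\hat\Upsilon-\Upsilon=N^{-1}\sum_i\Delta(R_i,z_i)+o_p(N^{-1/2})$, where $\Delta$ has mean zero and finite variance.

Assumption 5 is the usual expansion for an identified confirmatory factor model (Morelli et al., 2025, Theorem 1). It holds trivially if $\Upsilon$ is known.

## 4 Identification

### 4.1 Orthogonality Conditions

Let $\mathcal Q_{j,k}$ be the space of real polynomials with degree at most $j$ in $y$ and total degree at most $k$ in $x$. It carries the Euclidean norm $|\cdot|$ of the coefficients. Define the blipped-down outcome and a smoothing operator by

$$
Y_\theta=\eta_Y-\theta_rR-\theta_m\eta_M,\qquad
(\mathcal EQ)(x,y)=\operatorname E\,Q(x,y+\zeta_Y).
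$$

The operator $\mathcal E$ is the identity plus terms that lower the degree in $y$. It is therefore a bijection of each $\mathcal Q_{j,k}$, and it commutes with $\partial_y$. If $Q$ has degree at most $q$ in $y$, Assumption 1 gives

$$
\operatorname E[Q(\eta_X,Y_{\theta^*})\mid R,\eta_X]=(\mathcal EQ)(\eta_X,g(\eta_X)). \tag{2}
$$

Put $Q^*=\mathcal E^{-1}P$, with $P$ scaled so that $|Q^*|=1$. Our orthogonality condition is

$$
\operatorname E[Q(\eta_X,Y_\theta)\mid R,\eta_X]=0. \tag{3}
$$

**Theorem 1.** *Let Assumptions 1–4 hold with $q\ge J$.*

*(a) At $\theta=\theta^*$, the solutions $Q\in\mathcal Q_{J,D}$ of (3) are exactly the scalar multiples of $Q^*$.*

*(b) The derivative of the left side of (3) at $(\theta^*,Q^*)$ is injective on the directions $(\delta,S)\in\mathbb R^2\times\mathcal Q_{J,D}$ with $S\perp Q^*$.*

Thus one finite vector of coefficients absorbs both the covariate function and the unknown disturbance moments.

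### 4.2 Instrumental Variable Interpretation

For a piecewise polynomial $g$, the coefficient of $y^J$ in $Q^*$ is constant. Equation (3) is then an instrumental variable regression of $Y_\theta^J$ on lower powers of $Y_\theta$ multiplied by polynomials in $\eta_X$. The instruments are functions of $(R,\eta_X)$. No function of the covariate indicators is unbiased for a kinked $g(\eta_X)$, but $Y_{\theta^*}$ is, and the regression uses it in that role. For polynomial $g$, we have $J=1$ and recover the RAPSEM restriction.

Equation (3) may have other solutions far from $\theta^*$. The right one is singled out by the first-moment identity

$$
\operatorname E[\eta_Y\mid R=1,\eta_X=x]-\operatorname E[\eta_Y\mid R=0,\eta_X=x]=\theta_r+\theta_m\gamma(x) \tag{4}
$$

on the overlap set. We use (4) only to choose among solutions, so a slow estimate of its terms suffices.

## 5 Estimation

### 5.1 First Stage

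Compute $\hat\eta_i=\hat b+\hat Bz_i$ and $\hat\Sigma$. For $\omega\in\mathbb R^d$, put $\bar\omega=(0,\omega,0)$. For a polynomial $H$ in $\eta$, define

$$
\mathcal C_{\Sigma,\omega}H(s)=e^{\mathrm i\bar\omega^\top s+\bar\omega^\top\Sigma\bar\omega/2}\,
\big(e^{-\partial^\top\Sigma\partial/2}H\big)(s-\mathrm i\Sigma\bar\omega), \tag{5}
$$

where the operator exponential is a finite sum. This is a correction of the kind introduced by Stefanski (1989). Given $(R,\eta)$, the expectation of $\mathcal C_{\Sigma,\omega}H(\tilde\eta)$ is $H(\eta)e^{\mathrm i\omega^\top\eta_X}$. We therefore estimate

$$
u_H(r,\omega)=\operatorname E\big[1\{R=r\}H(\eta)e^{\mathrm i\omega^\top\eta_X}\big]
\quad\text{by}\quad
\hat u_H(r,\omega)=\frac1N\sum_{i=1}^N1\{R_i=r\}\,\mathcal C_{\hat\Sigma,\omega}H(\hat\eta_i).
$$

### 5.2 Second Stage

Following Bierens (1982), we use all frequencies as instruments. Let $\mathbb H$ be the real Hilbert space of complex functions of $(r,\omega)$ with

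$$
\|u\|^2=\sum_{r=0}^1\int|u(r,\omega)|^2e^{-|\omega|^4}\,d\omega .
$$

For fixed $r$, the expression $Q(\eta_X,Y_\theta)$ is a polynomial $H$ in $\eta$. Write $\mathbf M(\theta)Q$ and $\hat{\mathbf M}(\theta)Q$ for the resulting elements $u_H$ and $\hat u_H$. The criterion is

$$
\hat\lambda(\theta)=\min_{Q\in\mathcal Q_{J,D},\ |Q|=1}\|\hat{\mathbf M}(\theta)Q\|^2 ,
$$

which is the smallest eigenvalue of a finite matrix. The estimator has three steps.

1. **Pilot.** Let $\hat f_r$, $\hat f_r^M$ and $\hat f_r^Y$ be the inverse Fourier transforms of $\hat u_H(r,\cdot)$ for $H=1,\eta_M,\eta_Y$, truncated to $|\omega|\le(\log N)^{1/5}$. Let $\tilde\theta$ minimize

$$
\int\Big|\hat f_1^Y\hat f_0-\hat f_0^Y\hat f_1-\theta_r\hat f_0\hat f_1-\theta_m\big(\hat f_1^M\hat f_0-\hat f_0^M\hat f_1\big)\Big|\,dx. \tag{6}
$$

2. **Choice of solution.** Let $\bar\theta$ be the point of $\{\theta:\hat\lambda(\theta)\le N^{-1/2}\}$ nearest to $\tilde\theta$.

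3. **Final estimate.** Let $\hat\theta$ minimize $\hat\lambda$ over $|\theta-\bar\theta|\le N^{-1/5}$, and let $\hat Q$ be the minimizing polynomial.

Ties are broken measurably, and the estimate is zero if a step is undefined.

If $(J,D)$ is unknown, run Step 2 with the spaces $\mathcal Q_{j,k}$, $1\le j\le q$, $k\ge0$, in order of increasing $j+k$. Select the first for which $\bar\theta$ exists and $|\bar\theta-\tilde\theta|\le1/\log\log N$.

With one more constant moment, the equation of $g$ can be separated from the disturbance moments. Regress $\hat{\mathbf M}(\hat\theta)(y\hat Q)$ on $\hat{\mathbf M}(\hat\theta)\partial_y^j\hat Q/j!$, $j=1,\dots,J$, by least squares in $\mathbb H$. Call the coefficients $\hat\kappa_2,\dots,\hat\kappa_{J+1}$ and set

$$
\hat P=\exp\Big(\sum_{j=2}^{J}\hat\kappa_j\partial_y^j/j!\Big)\hat Q .
$$

## 6 Asymptotic Properties

Let $\mathbf G$ be the derivative of $(\theta,Q)\mapsto\mathbf M(\theta)Q$ at $(\theta^*,Q^*)$, restricted to the directions in Theorem 1(b). Let $\mathbf G^\dagger$ be its adjoint. Let $\mathbf d_i\in\mathbb H$ be the influence function of $\hat{\mathbf M}(\theta^*)Q^*$, given in (7) below. It includes the contribution of the first stage. The sign of $\hat Q$ is immaterial, and we take $\langle\hat Q,Q^*\rangle\ge0$.

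**Theorem 2.** *Let Assumptions 1–5 hold with $q\ge J$.*

*(a) The vector $\sqrt N(\hat\theta-\theta^*,\hat Q-Q^*)$ is asymptotically normal with mean zero and variance*

$$
(\mathbf G^\dagger\mathbf G)^{-1}\operatorname{Var}(\mathbf G^\dagger\mathbf d_i)(\mathbf G^\dagger\mathbf G)^{-1}.
$$

*(b) Suppose also that $f_r$, $\mu(r,\cdot)f_r$ and $gf_r$ belong to the Sobolev space $H^s(\mathbb R^d)$ for some unknown $s>0$. Then the selected pair equals $(J,D)$ with probability tending to one, and (a) holds after selection.*

*(c) If $q\ge J+1$, then $\sqrt N(\hat P-P)$ is asymptotically normal with mean zero.*

The condition in (b) permits jumps. With independent disturbances, a single estimator is therefore asymptotically normal for every spline, tree and ReLU network, without being told the class or size of $g$.

The statements about $\hat Q$ and $\hat P$ in (a) and (c) also hold for the ordinary errors-in-variables regression $\eta_Y=g(\eta_X)+\zeta_Y$. There one omits $\theta$, the pilot and Assumption 2. For a piecewise polynomial $g$, the roots of $\hat P(x,\cdot)$ estimate the values of the pieces at the root-$N$ rate wherever these values are distinct.

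All proofs are in the appendices.

## 7 Robustness Assessment

We now ask whether Assumption 1 or Assumption 3 can be weakened. Call a rate $\delta_N$ **attainable** on a family of populations if some estimator satisfies $\hat\theta_m-\theta_m=O_p(\delta_N)$ at every population in the family. No uniformity is required, so nonattainability is stronger than the corresponding minimax statement.

Fix a bounded, known $g$ on $\mathcal X=[-1,1]^d$ and a known measurement model with $\operatorname{Var}(\epsilon)$ positive definite. Let $\Pr(R=1)=1/2$. The covariates are uniform on $\mathcal X$ among controls. Among the treated they have an unknown density $w$ on $\mathcal X$ that is bounded and bounded away from zero. For $|t|<1$, let

$$
\eta_M=R\eta_{X,1}+V,\qquad \eta_Y=g(\eta_X)+tR\eta_{X,1}+U,
$$

where $V$ is standard normal and independent of $(R,\eta_X,U)$. This is model (1) with $\theta=(0,t)$, $\zeta_M=V$ and $\zeta_Y=U-tV$. We consider two families.

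- In $\mathcal F_q(g)$, the variable $U$ has the same unknown conditional density $p(u\mid x)$ on $[-1,1]$ in both arms. This density is bounded and bounded away from zero, and its first $q$ moments are those of the uniform law.
- In $\mathcal F_\infty(g)$, the variable $U$ is standard normal and independent of $(R,\eta_X)$.

Both families satisfy Assumption 1, with the indicated order, and Assumptions 2, 4 and 5. They also satisfy rank preservation, positivity and full ignorability of treatment given $\eta_X$.

**Theorem 3.** *Let $g$ be bounded and semialgebraic on $\mathcal X$ with degree $J>q\ge1$. There are constants $0<c<C$ such that, on $\mathcal F_q(g)$, the rate $N^{-c/\log\log N}$ is attainable and the rate $N^{-C/\log\log N}$ is not.*

**Corollary 1.** *Fix the measurement model above, a bounded semialgebraic $g$ of degree $J$ on $\mathcal X$, and an integer $q\ge1$. Consider all populations with this $g$ that satisfy Assumptions 1–5 and whose covariate density is positive exactly on $\mathcal X$. The rate $N^{-1/2}$ is attainable if and only if $q\ge J$. If $q<J$, no rate $N^{-a}$ with $a>0$ is attainable.*

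The corollary follows from Theorems 2(a) and 3, since these populations include $\mathcal F_q(g)$. Without an implicit equation, even independent normal disturbances do not restore the parametric rate.

**Theorem 4.** *(a) Let $g$ be bounded and measurable. If $N^{-1/2}$ is attainable on $\mathcal F_\infty(g)$, then some nonzero entire function $F$ on $\mathbb C^{d+1}$ satisfies $F(x,g(x))=0$ for almost every $x\in\mathcal X$. No such $F$ exists if $g$ is continuous and nowhere analytic, or if $d=1$ and $g(x)=(x+2)^\alpha$ with $\alpha$ irrational.*

*(b) Let $d=1$. For each integer $s\ge0$, there is $g\in C^s[-1,1]$ for which $(\log N)^{-16s-32}$ is not attainable on $\mathcal F_\infty(g)$. There is $g\in C^\infty[-1,1]$ for which $\exp\{-32(\log\log N)^2\}$ is not attainable.*

Take $\tau=0$, $\Lambda=I$ and independent measurement errors. The treated arm of $\mathcal F_\infty(g)$ then contains a sample from the model of Butucea and Taupin (2008), with regression function $g(x)+tx$. Theorem 4 thus answers their question in the negative. Logarithmic rates are familiar when the whole regression function is unknown (Fan & Truong, 1993). Here it is known up to one linear coefficient.

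## 8 Illustrative Example

Suppose the outcome rises by $\beta\ne0$ when the latent abilities lie in an unknown mastery region $A$, so that $g=\beta1_A$ with $0<\Pr(\eta_X\in A)<1$. Then $P$ is proportional to $y(y-\beta)$. With $\sigma^2=\operatorname{Var}(\zeta_Y)$, condition (3) becomes

$$
\operatorname E[Y_\theta^2-\beta Y_\theta-\sigma^2\mid R,\eta_X]=0 .
$$

The region $A$ has disappeared, and only quadratic expressions need correction. With $q=2$, the effects are estimable at the root-$N$ rate. With $q=1$, no polynomial rate is attainable, even if $\beta$ is known and $A$ is a known interval. Table 1 lists other cases.

*Table 1. Order $q$ that is necessary and sufficient for root-$N$ estimation.*

| Covariate function on $\mathcal X$ | Required order |
|---|---|
| Polynomial or bounded rational function | $1$ |
| Absolute value or hinge | $2$ |
| Spline or ReLU network with $J$ distinct pieces | $J$ |
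| Tree with $J$ distinct leaf values | $J$ |
| $(x+2)^{a/b}$ with $a/b$ in lowest terms | $b$ |
| $(x+2)^\alpha$ with $\alpha$ irrational | no order suffices |

## 9 Discussion

Factor score corrections extend from polynomials to all algebraic covariate functions, and with them $G$-estimation extends to selection on latent covariates. The cost is one constant disturbance moment for each branch of the function, and no method avoids it. In particular, the mean restriction that suffices for polynomial RAPSEM fails to support root-$N$ inference at the first kink. Smoothness does not determine the difficulty, since a discontinuous tree can be much easier than an infinitely differentiable curve.

Several limits remain. Theorem 2 holds for each fixed population and is not uniform as pieces merge or the interaction vanishes. It uses powers of the outcome up to $J$, so we expect it to be practical only for small $J$. We have not studied finite-sample performance. The measurement errors are normal, and the mediator enters linearly. Finally, Theorem 4(a) is only a necessary condition, and we do not classify the transcendental functions that satisfy it.

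## Appendix A: Proof of Theorem 1

Say that $F$ *vanishes on the graph* if $F(\eta_X,g(\eta_X))=0$ almost surely. Since $\eta_X$ has a density, a nonzero polynomial in $x$ alone is nonzero almost surely. This justifies removing such factors from $P$ and shows that $J\ge1$.

**Lemma 1.** *Every polynomial that vanishes on the graph is a polynomial multiple of $P$. The resultant $\rho(x)$ of $P$ and $\partial_yP$ with respect to $y$ is a nonzero polynomial, and $\partial_yP(\eta_X,g(\eta_X))\ne0$ almost surely.*

*Proof.* Let $F$ vanish on the graph, and let $c(x)$ be the coefficient of $y^J$ in $P$. Division in $y$ gives $c^nF=F_1P+F_2$ for some $n$ and polynomials $F_1,F_2$ with $\deg_yF_2<J$. Then $F_2$ vanishes on the graph, so $F_2=0$. Since $P$ has no factor in $x$ alone, unique factorization shows that $P$ divides $F$.

A repeated factor of $P$ could be dropped, contradicting the minimality of $J$. Hence $\rho\ne0$. Wherever $\rho(x)\neq0$, the polynomial $P(x,\cdot)$ has $J$ simple roots. ∎

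*Part (a).* By (2), $Q$ solves (3) at $\theta^*$ exactly when $\mathcal EQ$ vanishes on the graph. Since $\mathcal EQ\in\mathcal Q_{J,D}$, Lemma 1 makes this equivalent to $\mathcal EQ$ being a scalar multiple of $P$.

*Part (b).* Substitute $\eta_M=\mu(R,\eta_X)+\zeta_M$ and use (2). At $(R,\eta_X)=(r,x)$, the derivative in direction $(\delta,S)$ is

$$
(\mathcal ES)(x,g(x))-\{\delta_rr+\delta_m\mu(r,x)\}\,\partial_yP(x,g(x))
-\delta_m\sum_{j=0}^{J-1}\frac{\operatorname E[\zeta_M\zeta_Y^j]}{j!}\,\partial_y^{j+1}Q^*(x,g(x)).
$$

Suppose that it is zero almost surely. The first and last terms do not depend on $r$. Subtracting the two arms gives

$$
\{\delta_r+\delta_m\gamma(x)\}\,\partial_yP(x,g(x))=0
$$

almost everywhere on the overlap set. Lemma 1 and Assumption 2 imply $\delta=0$. Then $\mathcal ES$ vanishes on the graph, so $S$ is a scalar multiple of $Q^*$. Since $S\perp Q^*$, it is zero. ∎

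## Appendix B: Proof of Theorem 2

### B.1 Corrected Moments

Let $\Phi(\eta)=H(\eta)e^{\mathrm i\bar\omega^\top\eta}$, and let $e'$ be an independent copy of $e$. Completing the square shows that (5) equals $\operatorname E\Phi(s+\mathrm ie')$. The law of $e+\mathrm ie'$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $\operatorname E[\Phi(\eta+e+\mathrm ie')\mid R,\eta]=\Phi(\eta)$, as claimed in Section 5.1.

Define $\xi_i(\Upsilon)\in\mathbb H$ by $\xi_i(\Upsilon)(r,\omega)=1\{R_i=r\}\,\mathcal C_{\Sigma,\omega}H(b+Bz_i)$. Near the true $\Upsilon$, this function and its first two derivatives in $\Upsilon$ are bounded by $C(1+|z_i|)^Ce^{C|\omega|^2}$. The bound is square integrable against $e^{-|\omega|^4}$ and the law of $z_i$. A Taylor expansion, the law of large numbers in $\mathbb H$ and Assumption 5 give

$$
\hat u_H-u_H=\frac1N\sum_i\Big\{\xi_i(\Upsilon)-u_H+\operatorname E[\partial_\Upsilon\xi_1]\,\Delta(R_i,z_i)\Big\}+o_p(N^{-1/2}). \tag{7}
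$$

The summands are centered and have finite second moment, so $\|\hat u_H-u_H\|=O_p(N^{-1/2})$. The map $\mathbf M(\theta)$ is polynomial in $\theta$, with coefficients formed from finitely many $u_H$. Hence $\hat{\mathbf M}-\mathbf M$ and its derivatives are $O_p(N^{-1/2})$, uniformly on bounded sets.

### B.2 Consistency of the Pilot

For $H=1,\eta_M,\eta_Y$, the function $u_H(r,\cdot)$ is the Fourier transform of $f_r(x)\operatorname E[H\mid R=r,\eta_X=x]$. These functions lie in $L^2(\mathbb R^d)$ by Assumption 4. With $L=(\log N)^{1/5}$,

$$
\int_{|\omega|\le L}|\hat u_H-u_H|^2\,d\omega\le e^{L^4}\|\hat u_H-u_H\|^2=o_p(N^{-1/2}).
$$

The integral of $|u_H|^2$ over $|\omega|>L$ tends to zero. By Plancherel's theorem, the largest $L^2$ error $\varepsilon_N$ of the six estimated functions is $o_p(1)$.

By (4), the population version of (6) is

$$
\int f_0f_1\,\big|(\theta_r-\theta_r^*)+(\theta_m-\theta_m^*)\gamma\big|\,dx .
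$$

By Assumption 2, this is a norm of $\theta-\theta^*$. By the Cauchy–Schwarz inequality, (6) differs from it by $O_p(\varepsilon_N)(1+|\theta|)$, uniformly in $\theta$. Comparing the values at $\tilde\theta$ and $\theta^*$ gives $\tilde\theta-\theta^*=O_p(\varepsilon_N)$.

### B.3 Asymptotic Normality

By uniqueness of Fourier transforms and Theorem 1, the kernel of $\mathbf M(\theta^*)$ on $\mathcal Q_{J,D}$ is spanned by $Q^*$, and $\mathbf G$ is injective. It follows that, for some $c>0$,

$$
\|\mathbf M(\theta)Q\|\ge c\,(|\theta-\theta^*|+|Q-Q^*|) \tag{8}
$$

for all $\theta$ near $\theta^*$ and all unit vectors $Q$ with $\langle Q,Q^*\rangle\ge0$. Indeed, suppose the ratio of the norm to the distance tended to zero along a sequence with $\theta\to\theta^*$. Then $Q\to Q^*$, and a subsequence of the normalized increments would converge to a nonzero element of the kernel of $\mathbf G$.

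Since $\hat\lambda(\theta^*)=O_p(N^{-1})$, the set in Step 2 contains $\theta^*$ with probability tending to one. On that event $|\bar\theta-\theta^*|\le2|\tilde\theta-\theta^*|$, so $\bar\theta$ is consistent. Inequality (8) improves this to $\bar\theta-\theta^*=O_p(N^{-1/4})$.

The ball in Step 3 therefore contains $\theta^*$ with probability tending to one, and then $\hat\lambda(\hat\theta)\le\hat\lambda(\theta^*)$. Using (8) again gives $(\hat\theta-\theta^*,\hat Q-Q^*)=O_p(N^{-1/2})$. In particular, $\hat\theta$ is interior to the ball with probability tending to one.

Write $\hat Q=(Q^*+\hat S)/|Q^*+\hat S|$ with $\hat S\perp Q^*$. The first-order condition is

$$
(\mathbf G+o_p(1))^\dagger\Big\{\hat{\mathbf M}(\theta^*)Q^*+\mathbf G(\hat\theta-\theta^*,\hat S)+o_p(N^{-1/2})\Big\}=0 .
$$

Together with (7), it yields

$$
(\hat\theta-\theta^*,\hat S)=-(\mathbf G^\dagger\mathbf G)^{-1}\frac1N\sum_i\mathbf G^\dagger\mathbf d_i+o_p(N^{-1/2}).
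$$

Since $\hat Q-Q^*=\hat S+O_p(N^{-1})$, the central limit theorem proves (a).

### B.4 Selection and Recovery of the Equation

Under the Sobolev condition, $\varepsilon_N=O_p(L^{-s})=o_p(1/\log\log N)$. The pair $(J,D)$ thus meets the selection rule with probability tending to one. Each of the finitely many earlier pairs has $j<J$ or $k<D$. By (2) and Lemma 1, $\mathbf M(\theta^*)$ is injective on the corresponding $\mathcal Q_{j,k}$. With probability tending to one, its criterion is then bounded away from zero on a fixed neighborhood of $\theta^*$, and the pair is rejected. This proves (b).

For (c), let $\kappa_j$ be the cumulants of $\zeta_Y$. For a polynomial $F$ of degree at most $J$, the moment–cumulant recursion states that

$$
\operatorname E[\zeta_YF(\zeta_Y)]=\sum_{j=1}^J\frac{\kappa_{j+1}}{j!}\operatorname E F^{(j)}(\zeta_Y).
$$

Because $q\ge J+1$, this also holds conditionally on $(R,\eta_X)$. Apply it to $F(v)=Q^*(x,g(x)+v)$, whose conditional mean is zero. We obtain

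$$
\mathbf M(\theta^*)(yQ^*)=\sum_{j=1}^J\frac{\kappa_{j+1}}{j!}\,\mathbf M(\theta^*)\partial_y^jQ^* .
$$

The regressors are linearly independent. Otherwise a nontrivial combination of $\partial_yP,\dots,\partial_y^JP$ would vanish on the graph, although it is a nonzero polynomial of degree less than $J$ in $y$. Hence $\hat\kappa$ and $\hat P$ are smooth functions of asymptotically linear statistics. The limit of $\hat P$ is $\mathcal EQ^*=P$, and the delta method proves (c). ∎

## Appendix C: Tools for the Lower Bounds

Write $g_t(x)=g(x)+tx_1$ and $k_N=\lceil3\log N/\log\log N\rceil$. Constants $C$ may change from line to line but do not depend on $k$, $N$ or the population.

Parametrize $\mathcal F_q(g)$ by $(t,w,p)$ and $\mathcal F_\infty(g)$ by $(t,w)$, using essential supremum norms. Each is a nonempty, relatively open subset of a closed subset of a Banach space, and hence a Baire space. The law of the sample is continuous in total variation.

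**Lemma 2.** *Suppose that for every population and every $A>0$ there are populations converging to it, with effects $t+A\delta_N$, such that the total variation distances between the laws of $N$ observations have limit superior less than $1/2$. Then $\delta_N$ is not attainable.*

*Proof.* Suppose an estimator attains $\delta_N$. Let $E_n$ be the set of populations with $\Pr(|\hat\theta_m-t|\le n\delta_N)\ge3/4$ for all $N\ge n$. These sets are closed and cover the family. By Baire's theorem, some $E_n$ has an interior point. Apply the hypothesis there with $A=3n$. For large $N$, both populations lie in $E_n$. They give probability at least $3/4$ to disjoint events, so their distance is at least $1/2$. This is a contradiction. ∎

The next two lemmas use the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

**Lemma 3.** *Let two probability laws on a fixed bounded set have equal moments up to total degree $k_N$. Apply a fixed affine map and add a fixed, independent, nondegenerate normal vector. The resulting laws have total variation distance $o(1/N)$.*

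*Proof.* Standardize the noise to have density $\phi$. Let $\nu$ be the difference of the two transformed laws before the noise is added. It is supported in a ball of fixed radius $r_0$ about zero and annihilates polynomials of degree at most $k=k_N$. Therefore

$$
\|\nu*\phi\|_1^2\le\int\frac{(\nu*\phi)^2}{\phi}=\iint e^{v^\top v'}d\nu(v)\,d\nu(v')\le4\sum_{j>k}\frac{r_0^{2j}}{j!}\le\frac{C^k}{k!}=N^{-3+o(1)}. \qquad∎
$$

**Lemma 4.** *Let $\mathcal V$ be a linear space of polynomials that contains the constants. Suppose that*

$$
\sup_{x\in\mathcal X}|F(x,g_t(x))-F(x,g_{t'}(x))|\le\beta\int_{\mathcal X}|F(x,g_{t'}(x))|\,dx,\qquad F\in\mathcal V. \tag{9}
$$

*For every probability density $w$ on $\mathcal X$, there is $h$ with $\|h\|_\infty\le\beta$, $\int h=0$ and*

$$
\int(w+h)\,F(x,g_{t'}(x))\,dx=\int w\,F(x,g_t(x))\,dx,\qquad F\in\mathcal V. \tag{10}
$$

*Proof.* Map the function $F(x,g_{t'}(x))$ to the number $\int w\{F(x,g_t)-F(x,g_{t'})\}dx$. By (9), this is a well-defined linear functional of norm at most $\beta$ on a subspace of $L^1(\mathcal X)$. The Hahn–Banach theorem represents it by some $h\in L^\infty$ with $\|h\|_\infty\le\beta$. Taking $F=1$ gives $\int h=0$. ∎

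## Appendix D: Proof of Theorem 3

### D.1 An Inequality on the Graph

The following lemma is in the spirit of Sadullaev (1983).

**Lemma 5.** *Let $g$ be semialgebraic of degree $J>q$. For each compact $\mathcal K\subset\mathbb C^{d+1}$, there is $C$ such that*

$$
\sup_{\mathcal K}|F|\le C^k\int_{\mathcal X}|F(x,g(x))|\,dx,\qquad F\in\mathcal Q_{q,k},\ k\ge1 .
$$

*Proof.* We use four standard facts.

1. A semialgebraic function is real analytic on an open set of full measure (Bochnak et al., 1998).
2. An irreducible complex algebraic variety remains connected after a proper subvariety is removed.
3. A polynomial of degree $k$ that is bounded by one on a fixed real cube is bounded by $C^k$ on any fixed complex compact set. This is Bernstein's growth inequality, applied in each coordinate.
4. Let $\Omega$ be a connected complex manifold. Let $K,L\subset\Omega$ be compact, with $K$ containing a real cube in some holomorphic chart. Then there are $\alpha\in(0,1)$ and a compact $L'\subset\Omega$ such that $\sup_L|F|\le(\sup_K|F|)^\alpha(\sup_{L'}|F|)^{1-\alpha}$ for all holomorphic $F$. This follows from the two-constants theorem in each coordinate and the three-circles theorem along finite chains of coordinate balls.

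Let $P_1,\dots,P_l$ be the irreducible complex factors of $P$ that involve $y$. Each vanishes on the graph over a set of positive measure. Otherwise the real or imaginary part of $P/P_i$ would contradict the minimality of $J$. By Fact 1, there is a closed cube $B_i\subset\mathcal X$ near which $g$ is analytic, $\rho\ne0$ and $P_i(x,g(x))=0$.

By Fact 2, the set $\Omega_i=\{P_i=0,\ \rho(x)\ne0\}$ is a connected complex manifold, with $x$ as a local coordinate. Let $K_i\subset\Omega_i$ be the graph of $g$ over $B_i$. Let $L_i$ be the compact part of $\Omega_i$ above $B_1$.

Write $F=\sum_{j\le q}F_j(x)y^j$ and normalize so that $\max_j\sup_{B_1}|F_j|=1$. By Fact 3, $|F|\le C^k$ on every fixed compact set. Above $B_1$, the $J$ roots of $P(x,\cdot)$ are bounded and uniformly separated. Since $q<J$, Lagrange interpolation recovers each $F_j(x)$ from the values of $F$ at these roots. Hence $\sup_{L_i}|F|\ge1/C$ for some $i$.

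Fact 4 now gives $\sup_{K_i}|F|\ge C^{-k}$. By Cauchy's estimates, $x\mapsto F(x,g(x))$ has gradient at most $C^k$ on $B_i$. After enlarging $C$, its absolute value is at least $C^{-k}$ on a subcube of side $C^{-k}$. Its absolute integral is therefore at least $C^{-(d+1)k}$, which proves the lemma. ∎

### D.2 Lower Bound

Fix $(t,w,p)\in\mathcal F_q(g)$ and $A>0$. Put $k=k_N$, $\delta_N=N^{-C_1/\log\log N}$ and $t'=t+A\delta_N$. Choose $C_1$ so large that $\delta_NC^k\to0$ for each of the finitely many constants $C$ below. The implied constants in $O(\cdot)$ may depend on $A$ and the population.

*Step 1: low powers of the outcome.* For $F\in\mathcal Q_{q,k}$, apply Lemma 5 to $F(x,y+t'x_1)\in\mathcal Q_{q,k+q}$. Cauchy's estimate for its derivative in $y$ gives (9) with $\beta=A\delta_NC^k$. Lemma 4 provides $h$ with $\|h\|_\infty\le\beta$ that satisfies (10) on $\mathcal Q_{q,k}$.

*Step 2: high powers of the outcome.* Set $b_i(x)=0$ for $0\le i\le q$. For $q<i\le k$, set

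$$
b_i(x)=\frac{w(x)}{w(x)+h(x)}\int(g_t(x)+u)^ip(u\mid x)\,du-\int(g_{t'}(x)+u)^ip(u\mid x)\,du .
$$

Then $\max_i\|b_i\|_\infty=O(\delta_NC^k)$. Let $\ell(\cdot\mid x)$ be the unique polynomial of degree at most $k$ with

$$
\int_{-1}^1(g_{t'}(x)+u)^i\,\ell(u\mid x)\,du=b_i(x),\qquad 0\le i\le k .
$$

Expand $\ell$ in Legendre polynomials. Each is bounded by one on $[-1,1]$. When it is written in powers of $g_{t'}(x)+u$, its coefficients have absolute sum at most $C^k$. Hence $\|\ell\|_\infty=O(\delta_NC^k)\to0$. The moments of $\ell(\cdot\mid x)$ of orders $0,\dots,q$ vanish.

Compare the law of $(x,g_{t'}(x)+u)$ under the density $(w+h)(p+\ell)$ with the law of $(x,g_t(x)+u)$ under $wp$. They have equal moments up to total degree $k$. For a monomial $x^\alpha y^i$ with $i>q$, this is the definition of $b_i$. For $i\le q$, integrating over $u$ turns the monomial into the same element of $\mathcal Q_{q,k}$ under both laws, and (10) applies. By Lemma 3, the two induced laws of $z$ in the treated arm are within $o(1/N)$.

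*Step 3: restoring ignorability.* Step 2 changes the conditional law of $U$ in the treated arm only. We now produce the same effect with a law common to both arms, using rapid oscillation in the manner of Robins and Ritov (1997).

Choose $a_N\to0$ with $\|\ell\|_\infty/a_N\to0$. Let $\sigma_n(x)=\operatorname{sign}\sin(\pi nx_1)$, and define

$$
p'=p+\sigma_n\ell/a_N,\qquad w'=(w+h)(1+a_N\sigma_n)/Z_n,
$$

where $Z_n$ makes $w'$ integrate to one. Fix $N$ and let $n\to\infty$. Then $\sigma_n\to0$ in the weak-star topology, and $\sigma_n^2=1$ almost everywhere. Consequently $Z_n\to1$, and in the same topology

$$
p'\to p,\qquad w'p'\to(w+h)(p+\ell).
$$

The induced densities of $z$ converge pointwise in each arm, and hence in $L^1$ by Scheffé's lemma. Choose $n=n(N)$ so that these $L^1$ errors and $|Z_n-1|$ are at most $N^{-2}$.

For large $N$, the triple $(t',w',p')$ lies in $\mathcal F_q(g)$, and it converges to $(t,w,p)$. The laws of one observation are within $o(1/N)$, so the laws of the sample are within $o(1)$. Lemma 2 shows that $\delta_N$ is not attainable.

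### D.3 Upper Bound

Choose an interior point $x^0$ with $x_1^0\ne0$ near which $g$ is analytic. Put

$$
W_k(x)=x_1\{1-|x-x^0|^2/(4d)\}^k .
$$

Let $\tilde g_k$ be the Taylor polynomial of $g$ at $x^0$ of degree $\lfloor c_0k\rfloor$. On a small fixed ball around $x^0$, we have $|g-\tilde g_k|\le C2^{-c_0k}$. On the rest of $\mathcal X$, the weight $W_k$ decays geometrically in $k$, while $|\tilde g_k|\le C^{c_0k+1}$. For small $c_0\in(0,1)$, it follows that $|W_k(g-\tilde g_k)|\le Ce^{-c_1k}$ on $\mathcal X$, with $c_1>0$. Hence

$$
\operatorname E[RW_k(\eta_X)\{\eta_Y-\tilde g_k(\eta_X)\}]=t\operatorname E[RW_k(\eta_X)\eta_{X,1}]+O(e^{-c_1k}).
$$

Since $w$ is bounded below, the expectation on the right is at least a positive multiple of $k^{-d/2}$.

Estimate both expectations using (5) with $\omega=0$. The polynomials involved have degree $O(k)$ and coefficients of absolute sum at most $C^k$, and $(\eta_X,\eta_Y)$ is bounded. By the representation in Appendix B.1 and the growth of normal moments, their corrected versions have second moments at most $k^{Ck}$.

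Take $k=\lfloor c_2\log N/\log\log N\rfloor$ with $c_2>0$ small. Both sampling errors are then $O_p(N^{-1/4})$. The ratio of the two estimates differs from $t$ by $O_p\{k^{d/2}(e^{-c_1k}+N^{-1/4})\}$. This is $O_p(N^{-c/\log\log N})$ for any $0<c<c_1c_2$. ∎

## Appendix E: Proof of Theorem 4

### E.1 Necessity of an Implicit Equation

Suppose no such entire function exists, and fix $(t,w)\in\mathcal F_\infty(g)$. In the treated arm, $z$ has density

$$
\pi(z)=\int K(z;x,g_t(x))\,w(x)\,dx,
$$

where $K(\cdot;x,y)$ is a normal density with fixed covariance and mean affine in $(x,y)$. Let $\dot\pi=\partial_t\pi$. For bounded $h$, let $\pi_h$ be the same integral as $\pi$ with $h$ in place of $w$.

By Jensen's inequality, $\pi$ is bounded below by a positive multiple of one normal density with that covariance. Hence $(x,y)\mapsto K(\cdot;x,y)$ extends to an entire map into $L^2(dz/\pi)$.

Suppose $\psi\in L^2(dz/\pi)$ is orthogonal to every $\pi_h$. The entire function $F(x,y)=\int\psi(z)K(z;x,y)\,dz/\pi(z)$ then satisfies $F(x,g(x)+tx_1)=0$ almost everywhere. By hypothesis, $F\equiv0$. Thus $\partial_yF\equiv0$, and $\psi$ is orthogonal to $\dot\pi$.

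It follows that, for each $\varepsilon>0$, some bounded $h$ satisfies $\|\dot\pi-\pi_h\|_{L^2(dz/\pi)}\le\varepsilon$. Replacing $h$ by $h-w\int h$ removes the component of $\dot\pi-\pi_h$ along $\pi$, so we may assume $\int h=0$.

For small $\delta$, the population $(t+\delta,w-\delta h)$ lies in $\mathcal F_\infty(g)$. Its control arm is unchanged, and its treated density is $\pi+\delta(\dot\pi-\pi_h)+O(\delta^2)$ in $L^2(dz/\pi)$. With $\delta=A/\sqrt N$, the $\chi^2$ divergence between the laws of the sample has limit superior at most $e^{A^2\varepsilon^2}-1$. Choose $\varepsilon$ small and apply Lemma 2.

It remains to check the two examples. Suppose a nonzero entire $F$ vanishes on the graph of a continuous $g$. For some $i$, the function $\partial_y^iF$ vanishes on the graph and $\partial_y^{i+1}F$ does not. The implicit function theorem then makes $g$ analytic near some point.

For $g(x)=(x+2)^\alpha$, the identity $F(e^v-2,e^{\alpha v})=0$ extends to all complex $v$. Adding multiples of $2\pi\mathrm i$ to $v$ gives infinitely many zeros of $F(x,\cdot)$ on a circle, because $\alpha$ is irrational. Hence $F\equiv0$.

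### E.2 Smooth Functions With No Polynomial Rate

Let $T_n$ be the Chebyshev polynomial of degree $n$. Put $n_j=2^{2^j}$ and

$$
g=\sum_{j\ge1}a_jT_{n_j},\qquad\text{with }a_j=n_j^{-2s-4}\quad\text{or}\quad a_j=e^{-(\log n_j)^2}.
$$

Since $|T_n^{(i)}|\le n^{2i}$ on $[-1,1]$, the first choice gives $g\in C^s$ and the second gives $g\in C^\infty$.

We use three classical inequalities for polynomials of degree $m\ge1$ (Borwein & Erdélyi, 1995). Bernstein's inequality bounds the derivative of a trigonometric polynomial by $m$ times its supremum. Markov's inequality bounds the derivative of an algebraic polynomial on $[-a,a]$ by $m^2/a$ times its supremum. Nikolskii's inequality bounds the supremum on $[-1,1]$ by $2m^2$ times the absolute integral.

Let $k=k_N$, and take the least $j$ with $n_{j-1}\ge7k$. Write $n=n_j$ and $a=a_j$. For large $N$,

$$
(7k)^2\le n<(7k)^4,\qquad a\le n^{-4},\qquad \sum_{i>j}a_i\le2a^2 .
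$$

Let $|t-t'|\le a^2$, and define

$$
g^-(x)=t'x+\sum_{i<j}a_iT_{n_i}(x),\qquad g^+=g^-+aT_n .
$$

Then $\deg g^-\le\sqrt n$ and $|g_{t'}-g^+|\le2a^2$. For $F$ of total degree at most $k$, write $\|F\|_+=\sup_{|x|\le1}|F(x,g^+(x))|$.

Fix $|v|\le a$. The function $\varphi\mapsto F(\cos\varphi,g^-(\cos\varphi)+v)$ is a trigonometric polynomial of degree at most $k\sqrt n$. It is bounded by $\|F\|_+$ wherever $a\cos n\varphi=v$, and every $\varphi$ lies within $\pi/n$ of such a point. Since $\pi k/\sqrt n\le1/2$, Bernstein's inequality bounds it everywhere by $2\|F\|_+$.

Repeated use of Markov's inequality in $v$ gives $|\partial_y^iF(x,g^+(x))|\le2(k^2/a)^i\|F\|_+$. Taylor's formula then yields

$$
|\partial_yF(x,y)|\le\frac{6k^2}{a}\|F\|_+\qquad\text{whenever }|y-g^+(x)|\le a/k^2. \tag{11}
$$

The graphs of $g_t$ and $g_{t'}$ lie in this region, because $3a^2\le a/k^2$. The polynomial $F(x,g^+(x))$ has degree at most $kn$. Nikolskii's inequality and (11) give

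$$
\|F\|_+\le2k^2n^2\int|F(x,g^+)|\,dx\le2k^2n^2\int|F(x,g_{t'})|\,dx+48ak^4n^2\|F\|_+ .
$$

The last coefficient is at most $1/2$, so $\|F\|_+\le4k^2n^2\int|F(x,g_{t'})|\,dx$. Combining this with (11) proves (9) for all polynomials of total degree at most $k$, with

$$
\beta=24k^4n^2|t-t'|/a\le|t-t'|/a^2 .
$$

For the two choices of $g$, we have $a^2\ge(7k)^{-16s-32}$ and $a^2\ge\exp\{-32(\log7k)^2\}$, respectively. Since $k=o(\log N)$, the rates $\delta_N$ in Theorem 4(b) satisfy $\delta_N/a^2\to0$.

Take $t'=t+A\delta_N$. Lemma 4 gives populations $(t',w+h)$ converging to $(t,w)$. The law of $(x,g_{t'}(x))$ under $w+h$ and the law of $(x,g_t(x))$ under $w$ have equal moments up to degree $k_N$. Lemmas 3 and 2 complete the proof. ∎
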